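# A sharp threshold for the size of the coarse space in total variation multigrid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multigrid variants of primal-dual and forward-backward splitting are known to retain the $O(1/N)$ rate of their single-grid counterparts. We determine how large a coarse space must be to improve this rate for isotropic total variation denoising of an $n\times n$ image. Suppose that the dual coarse space is chosen before the data and has dimension at most $(1-\delta)n^2$. Then, for $n$ large compared to $N$, the gap per pixel after $N$ fine steps is at least of order $1/N$ in the worst case over data and initial iterates. This holds for all transfer operators and coarse solvers, provided the corrections are stable (primal-dual) or monotone (forward-backward). The threshold is sharp. With suitable spaces of dimension at most $(1+\delta)n^2$ and exact coarse solves, a stable primal-dual method converges linearly, and a monotone forward-backward method at a rate $O(N^{-1-\gamma})$ with $\gamma>0$, both uniformly in $n$.

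## 1 Introduction

Multigrid optimization methods interleave first-order steps with corrections computed in a smaller space [15]. Several such methods now apply to nonsmooth problems [1, 8, 14, 19]. Recently, Guerra and Valkonen [9] combined Primal-Dual Proximal Splitting (PDPS) [6] with coherent coarse problems and a line search. Their method, the PDMCC, is much faster than the PDPS in experiments with total variation. Its proven rate is nevertheless the single-grid $O(1/N)$, and a theoretical account of the savings is left open in [9].

One may hope to prove a better rate with better transfer operators, better coarse models, more levels, or a less restrictive line search. We examine this for the denoising problem
$$
\min_{x\in\mathbb R^{n\times n}}\ \tfrac12\|x-b\|^2+\|Kx\|_{2,1}, \tag{1.1}
$$
where $K$ is the forward-difference gradient and the regularization parameter has been scaled to one. Let $V$ be the range of the dual prolongation. The dual variable has about $2n^2$ components, and standard coarsening gives $\dim V\approx n^2/2$.

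*We show that, for stable or monotone corrections from a fixed space $V$, the worst-case rate $1/N$ can be improved only if $V$ has asymptotically at least as many unknowns as the image has pixels, and that any fixed proportion more suffices.*

For fixed $\delta\in(0,1]$, the worst-case gap per pixel after $N$ fine steps is as follows.

| Dual coarse space | Stable primal-dual | Monotone forward-backward |
|---|---|---|
| every $V$ with $\dim V\le(1-\delta)n^2$, every method | $\ge c/N$ (Theorem 5.2) | $\ge c/N$ (Theorem 5.1) |
| some $V$ with $\dim V\le(1+\delta)n^2$, exact corrections | $\le Ce^{-cN}$ (Theorem 6.1) | $\le CN^{-1-\gamma}$ (Theorem 6.3) |

The lower bounds hold for $n$ large compared to $N$, with data bounded by $6$ and a suitably chosen initial iterate. They match the single-grid upper bounds. Coarse work is free, and the coarse solver may even know the solution.

After the preliminaries of Section 2, we define the two classes of methods in Section 3. The first contains the PDMCC, residual-safeguarded methods, and exact coarse correction without any line search. The second contains the forward-backward multigrid method of [8]. In Section 4 we construct images in which the slow dual error is a flow through long, thin channels. Random detours in the channels prevent any small fixed space from approximating these flows. This gives the lower bounds of Section 5. There we also show that, with fixed summable tolerances, the line search of the PDMCC forces the rate $1/N$ for *every* coarse space. Section 6 proves that the threshold is sharp.

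Oracle lower bounds [16, 17] do not apply here, since the coarse solver sees all the data. Our argument is closer to linear two-grid theory, where the weak approximation property determines the best coarse space for a given matrix [22]. In (1.1) the matrix is fixed, but the data select the active constraints. The kernel of the divergence [2] and high-contrast channels [7] are both familiar difficulties for linear multilevel solvers, and our construction combines them. For total variation, Park [18] proves an $O(1/N)$ bound for a Schwarz method, with linear convergence up to a threshold. Jacobs et al. [12] obtain grid-independent sublinear rates using fine-grid Poisson solves. These works do not address the necessary size of a coarse space.

## 2 Primal-dual splitting for denoising

We fix the notation in Section 2.1, and collect the properties of the fine step in Section 2.2.

### 2.1 Basic definitions; gaps

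Let $n\ge2$, $\Omega:=\{1,\dots,n\}^2$, and $X:=\mathbb R^\Omega$. Write $p^\to:=p+(1,0)$ and $p^\uparrow:=p+(0,1)$. The pixel $p$ *owns* those of the edges $(p,p^\to)$ and $(p,p^\uparrow)$ that lie in $\Omega$. The space $Y$ consists of the real functions on edges, and $y_p$ is the vector of values of $y\in Y$ on the edges owned by $p$. Unmarked norms are Euclidean.

The value of $Kx$ on the edge $(p,q)$ is $x_q-x_p$. Thus $\|K\|^2\le8$ and $\dim\ker K^*=(n-1)^2$. The dual feasible set $B:=\{y\mid |y_p|\le1\text{ for all }p\}$ has diameter at most $2n$. With $N_B$ its normal cone, the primal-dual solutions $\hat u=(\hat x,\hat y)$ of (1.1) are the roots of the monotone operator
$$
H(x,y):=\bigl(x-b+K^*y,\ N_B(y)-Kx\bigr).
$$

For $u=(x,y)$ with $y\in B$, the Lagrangian gap of [9] and the dual gap are
$$
\begin{aligned}
\mathcal G(u)&:=\tfrac12\|x-\hat x\|^2+\langle K\hat x,\hat y-y\rangle,\\
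\mathcal D(y)&:=\tfrac12\|b-K^*y\|^2-\tfrac12\|b-K^*\hat y\|^2
=\tfrac12\|K^*(y-\hat y)\|^2+\langle K\hat x,\hat y-y\rangle .
\end{aligned}\tag{2.1}
$$
Both are $+\infty$ if $y\notin B$. The inner product is nonnegative, because $K\hat x\in N_B(\hat y)$. Since $K^*(y-\hat y)=(x-b+K^*y)-(x-\hat x)$, we have
$$
\tfrac12\|K^*(y-\hat y)\|^2\le\mathcal D(y)\le 2\mathcal G(u)+\|x-b+K^*y\|^2. \tag{2.2}
$$
Expanding the inner product and using the definition of $N_B(y)$ also gives
$$
\langle g,u-\hat u\rangle\ge\|x-\hat x\|^2+\langle K\hat x,\hat y-y\rangle\ge\mathcal G(u)\quad\text{for all } g\in H(u). \tag{2.3}
$$

### 2.2 The fine step

**Assumption 2.1.** The step lengths $\tau,\sigma>0$ are independent of $n$ and satisfy $\tau+8\tau\sigma<1$.

We assume this throughout. The PDPS step $u_+=Tu$ is
$$
x_+=x-\tau(x-b+K^*y),\qquad y_+=\operatorname{proj}_B\bigl(y+\sigma K(2x_+-x)\bigr).
$$
In the proximal point form of [11], it is characterized by
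$$
Q(u-u_+)\in H(u_+)\quad\text{for}\quad
Q:=\begin{pmatrix}(\tau^{-1}-1)\mathrm{Id}&-K^*\\-K&\sigma^{-1}\mathrm{Id}\end{pmatrix}. \tag{2.4}
$$
By Assumption 2.1, $\mu^{-2}\mathrm{Id}\le Q\le\mu^2\mathrm{Id}$ for some $\mu=\mu(\tau,\sigma)\ge1$. From (2.3) and (2.4),
$$
2\mathcal G(Tu)+\|Tu-\hat u\|_Q^2\le\|u-\hat u\|_Q^2. \tag{2.5}
$$
Summing this gives the ergodic single-grid bound $\|u^0-\hat u\|_Q^2/(2N)$.

For an iteration with corrections $e^k$, we write
$$
u_+^k:=Tu^k,\qquad u^{k+1}:=u_+^k+e^k,\qquad r^k:=u^k-u_+^k. \tag{2.6}
$$

**Lemma 2.2.** *We have $\|r^0\|_Q\le\mu\|g\|$ for every $g\in H(u^0)$. Moreover, $\|r^{k+1}\|_Q^2\le\|r^k\|_Q^2+\|e^k\|_Q^2$ for all $k\ge0$.*

*Proof.* The monotonicity of $H$ and (2.4) give $\langle g-Qr^0,r^0\rangle\ge0$, which proves the first claim.

Let $\Delta:=r^{k+1}-r^k$. Since $u_+^{k+1}-u_+^k=e^k-r^{k+1}$, monotonicity also gives $\langle\Delta,e^k-r^{k+1}\rangle_Q\ge0$. Hence
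$$
\|r^{k+1}\|_Q^2-\|r^k\|_Q^2=2\langle\Delta,r^{k+1}\rangle_Q-\|\Delta\|_Q^2\le2\langle\Delta,e^k\rangle_Q-\|\Delta\|_Q^2\le\|e^k\|_Q^2.\qquad\square
$$

## 3 Coarse corrections

We now define the two classes of methods for a subspace $V\subset Y$. The definitions do not say how a correction is computed. In particular, it may come from any number of coarser levels.

### 3.1 Stable primal-dual methods

**Definition 3.1.** A *primal-dual method over $V$* is any rule that, given $b$ and $u^0$, generates (2.6) with $e^k\in X\times V$. For $\Gamma\ge1$ and $\eta\ge0$, it is *$(\Gamma,\eta)$-stable* if
$$
\|r^k\|_Q\le\Gamma\|g\|+\eta\quad\text{for all }k\ge0
$$
whenever $g\in H(u^0)$ is orthogonal to $X\times V$.

Stability thus limits only the amplification of an initial residual that the coarse space cannot see. By Lemma 2.2, the PDPS is $(\mu,0)$-stable. So is every method that rejects a correction when it would increase $\|r^k\|_Q$.

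The PDMCC takes its corrections along descent directions of
$$
\Phi^k(x,y):=\tfrac12\|x-b\|^2+\delta_B(y)+\langle y_+^k,Kx\rangle-\langle Kx_+^k,y\rangle,
$$
where $\delta_B$ is the indicator function of $B$. After dropping the Armijo term and one nonnegative quadratic term, both line search rules of [9, Section 5] imply
$$
\Phi^k(u_+^k+e^k)+\frac1{2\varepsilon_k}\|e^k\|_W^2\le\Phi^k(u_+^k)+\frac{\rho_k}2. \tag{3.1}
$$
Here $\varepsilon_k,\rho_k>0$ are tolerances, and
$$
W\ge\tau ZZ^*\quad\text{for}\quad Z=\begin{pmatrix}\tau^{-1}\mathrm{Id}&-2K^*\\0&\sigma^{-1}\mathrm{Id}\end{pmatrix}.
$$
As $Z^{-1}$ is bounded uniformly in $n$, we have $W\ge\omega Q$ for some $\omega=\omega(\tau,\sigma)>0$.

**Assumption 3.2.** We have $\rho_k\le\bar\rho_k(1+\|r^k\|_Q^2)$ and $\sum_k(\varepsilon_k^2+\varepsilon_k\bar\rho_k)\le\Sigma$, with $\Sigma$ independent of $n$, $b$, and $u^0$.

This holds for any fixed summable sequences $\{\varepsilon_k\}$ and $\{\rho_k\}$, as in the convergence analysis of [9]. The use of square-summable relative errors is known from proximal point methods [10].

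**Lemma 3.3.** *Let (3.1) and Assumption 3.2 hold. Then there exist $\Gamma,\eta$, depending only on $\tau,\sigma,\Sigma$, such that*
$$
\max\{\|r^k\|_Q,\|e^k\|_Q\}\le\Gamma\|g\|+\eta\quad\text{for all }g\in H(u^0)\text{ and }k\ge0.
$$
*In particular, the PDMCC is stable.*

*Proof.* We have $Qr^k\in H(u_+^k)=\partial\Phi^k(u_+^k)$. Thus (3.1) yields
$$
\omega\varepsilon_k^{-1}\|e^k\|_Q^2\le2\|r^k\|_Q\|e^k\|_Q+\rho_k.
$$
By Young's inequality, $\|e^k\|_Q^2\le a_k(1+\|r^k\|_Q^2)$ for $a_k:=4\omega^{-2}\varepsilon_k^2+2\omega^{-1}\varepsilon_k\bar\rho_k$. Lemma 2.2 now gives
$$
1+\|r^{k+1}\|_Q^2\le(1+a_k)(1+\|r^k\|_Q^2).
$$
Hence both $\|r^k\|_Q^2$ and $\|e^k\|_Q^2$ are at most $\exp(\sum_ja_j)(1+\mu^2\|g\|^2)$. $\square$

The class also contains the ideal two-grid method. Let $\mathcal V:=V_X\times V$ for any subspace $V_X\subset X$. We call $e^k\in\mathcal V$ *exact* if $Qr^{k+1}\perp\mathcal V$. After the next fine step, $\mathcal V$ then contains no descent direction of $\Phi^{k+1}$.

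Let $\Pi$ be the $Q$-orthogonal projection with kernel $\mathcal V$. Since $r^{k+1}=u_+^k-u_+^{k+1}+e^k$, exactness is equivalent to
$$
r^{k+1}=\Pi(u_+^k-u_+^{k+1}). \tag{3.2}
$$
This is a degenerate preconditioned proximal point method in the sense of [4].

**Lemma 3.4.** *Exact corrections exist. A method that uses one on every iteration is $(2\mu,0)$-stable.*

*Proof.* The inclusion $Q\Pi(u_+^k-w)\in H(w)$ is a variational inequality for $w\in X\times B$. Its operator is affine, monotone, and strongly monotone in the $X$ component. Since $B$ is bounded, the operator is coercive on $X\times B$. A finite-dimensional variational inequality with a continuous coercive operator on a closed convex set has a solution [13, Chapter I]. Take $e^k:=(\mathrm{Id}-\Pi)(w-u_+^k)$. Then $u^{k+1}-w=\Pi(u_+^k-w)$, so $u_+^{k+1}=w$ by (2.4), and (3.2) holds.

For $k\ge1$, both $r^k$ and $r^{k+1}$ lie in the range of $\Pi$. By monotonicity,
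$$
0\le\langle r^k-r^{k+1},u_+^k-u_+^{k+1}\rangle_Q=\langle r^k-r^{k+1},r^{k+1}\rangle_Q,
$$
so $\|r^{k+1}\|_Q\le\|r^k\|_Q$.

If $g\in H(u^0)$ is orthogonal to $\mathcal V$, then $z:=Q^{-1}g$ also lies in the range of $\Pi$. Therefore
$$
0\le\langle z-r^1,u^0-u_+^1\rangle_Q=\langle z-r^1,\Pi r^0+r^1\rangle_Q.
$$
This places $r^1$ in the $Q$-ball whose diameter joins $z$ to $-\Pi r^0$. By Lemma 2.2, $\|r^1\|_Q\le\|z\|_Q+\|r^0\|_Q\le2\mu\|g\|$. $\square$

### 3.2 Monotone forward-backward methods

**Definition 3.5.** A sequence in $B$ is *monotone over $V$* if each of its steps is either

- a *fine step* $y_+=\operatorname{proj}_B(y+tK(b-K^*y))$ with $0<t\le1/8$, or
- a *coarse step* $y\mapsto y+v$ with $v\in V$ and $\mathcal D(y+v)\le\mathcal D(y)$.

The method of [8] generates such sequences. Fine steps satisfy the fundamental proximal gradient inequality [3, Theorem 10.16]
$$
\mathcal D(y_+)+\frac1{2t}\|y_+-w\|^2\le\mathcal D(w)+\frac1{2t}\|y-w\|^2\quad\text{for all }w\in B. \tag{3.3}
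$$
Without coarse steps, and with $t$ fixed, this gives the usual bound $\mathcal D(y^N)\le2n^2/(tN)$.

## 4 Construction of hard images

We need a dual error that has small divergence, that must be removed to make the gap small, and that is far from $V$. Sections 4.1 to 4.3 establish these three properties in turn.

### 4.1 Channels with detours

Let $\mathsf h_p,\mathsf v_p\in Y$ be the unit vectors of the edges $(p,p^\to)$ and $(p,p^\uparrow)$. The unit circulation around the square with lower left corner $p$ is
$$
\phi_p:=\mathsf h_p+\mathsf v_{p^\to}-\mathsf h_{p^\uparrow}-\mathsf v_p\in\ker K^*.
$$

Let $\ell$ be a positive multiple of $4$. Partition $\mathbb Z^2$ into a grid of rectangles of width $4\ell$ and height $4$. There are $16\ell$ possible offsets for this grid. We call the rectangles contained in $\Omega$ *tiles*, and give each one local coordinates $\{0,\dots,4\ell-1\}\times\{0,1,2,3\}$.

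A *pattern* consists of an offset and, for each tile, a subset $J$ of $I:=\{\ell,\ell+4,\dots,2\ell-4\}$. It determines a set $S\subset\Omega$ and a flow $f\in Y$, to which each tile contributes, respectively,
$$
\{(i,1)\mid1\le i<3\ell,\ i\notin J\}\cup\{(i,0),(i+1,0)\mid i\in J\}
$$
and
$$
\sum_{i=1}^{3\ell-1}\frac{\min\{i,\ell,3\ell-i\}}{2\ell}\,\mathsf h_{(i,1)}+\frac12\sum_{i\in J}\phi_{(i,0)}.
$$

The flow runs along row $1$. At each $i\in J$, the circulation cancels it on the edge from $(i,1)$ to $(i+1,1)$ and reroutes it through row $0$. Thus $f\in B$, and $f_p=0$ for $p\notin S$.

In each tile, $K^*f$ has $2\ell$ nonzero entries, all equal to $\pm1/(2\ell)$. There are at most $n^2/(16\ell)$ tiles, so
$$
\tfrac12\|K^*f\|^2\le\frac{n^2}{64\ell^2}. \tag{4.1}
$$

Let $\bar S:=\bigcup_{p\in S}\{p,p^\to,p^\uparrow\}$. Define the image $\chi$ to be $0$ on $\bar S$, and a checkerboard of the values $1$ and $2$ elsewhere. In pixelwise statements on $Y$, we disregard the corner $(n,n)$, which owns no edge.

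**Lemma 4.1.** *The edges owned by $S$ form a forest whose trees have at most $7\ell$ vertices. Moreover, $(K\chi)_p=0$ for $p\in S$, and $|(K\chi)_p|\ge1$ for $p\notin S$.*

*Proof.* Within a tile, these edges form a path from $(1,1)$ to $(3\ell,1)$, with a three-edge detour at each $i\in J$, together with pendant edges. The pendant edges end at $(i,2)$ for $1\le i<3\ell$, $i\notin J$, and at $(i+2,0)$ for $i\in J$. This is a tree inside the tile, with $6\ell-1+2|J|\le7\ell$ vertices.

By definition, $(K\chi)_p=0$ on $S$. If $p\notin\bar S$, then $\chi_p$ differs from each neighboring value by at least one. A pixel of $\bar S\setminus S$ is of one of three kinds:

- It lies in row $2$. Then $p^\uparrow\notin\bar S$.
- It is $(i,1)$ with $i\in J$ or $i=3\ell$. Again $p^\uparrow\notin\bar S$.
- It is $(i+2,0)$ with $i\in J$. Then $p^\to\notin\bar S$, as the elements of $I$ are four apart.

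In each case $|(K\chi)_p|\ge1$. $\square$

### 4.2 Growth of the dual gap

Define $\nu\in B$ by $\nu_p:=(K\chi)_p/|(K\chi)_p|$ for $p\notin S$, and $\nu_p:=0$ for $p\in S$. The next lemma uses the curvature of the discs to prevent the flow from bypassing the channels. Nonvanishing gradients are used to obtain growth also in [21].

**Lemma 4.2.** *Let $h\ge1$, let $\hat y\in B$ agree with $\nu$ outside $S$, and set $b:=h\chi+K^*\hat y$. Then $(h\chi,\hat y)$ is a root of $H$, and*
$$
\|y-\hat y\|\le15\ell\sqrt{\mathcal D(y)}\quad\text{for all }y\in B.
$$

*Proof.* We have $hK\chi\in N_B(\hat y)$, which proves the first claim.

Split $w:=\hat y-y$ as $w'+w''$, where $w'$ is the part on the edges owned by $S$. For $p\notin S$ we have $|\hat y_p|=1\ge|y_p|$, so $\langle\hat y_p,w_p\rangle\ge\frac12|w_p|^2$. Lemma 4.1 and (2.1) therefore give
$$
2\mathcal D(y)\ge\|K^*w\|^2+\|w''\|^2.
$$
By the Cauchy–Schwarz inequality, $\|K^*w'\|\le\|K^*w\|+\sqrt8\|w''\|\le3\sqrt{2\mathcal D(y)}$.

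Consider one tree of the forest, with $m\le7\ell$ vertices, and let $z$ be the restriction of $K^*w'$ to them. Removing an edge splits the tree in two. Up to sign, the value of $w'$ on that edge is the sum of $z$ over either part. Its modulus is thus at most $\frac12\|z\|_1\le\frac12\sqrt m\|z\|$. Summing the squares over edges and trees gives $\|w'\|\le\frac72\ell\|K^*w'\|$. Hence
$$
\|w\|^2\le(220.5\,\ell^2+2)\mathcal D(y)\le225\,\ell^2\mathcal D(y).\qquad\square
$$

### 4.3 Escaping the coarse space

We choose the pattern by averaging, in the manner of lower bounds for Kolmogorov widths [20]. Let $P$ be the orthogonal projection of $Y$ onto $V^\perp$.

**Lemma 4.3.** *Let $\delta\in(0,1]$, $\dim V\le(1-\delta)n^2$, and $n\ge32\ell/\delta$. Then some pattern satisfies $\|Pf\|\ge R:=\delta n/48$.*

*Proof.* Choose the offset uniformly at random. In each tile, include each element of $I$ in $J$ independently with probability $1/2$.

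Let $\Omega_0:=\{4\ell+1,\dots,n-4\ell\}^2$, a square of side $m:=n-8\ell$. Every $p\in\Omega_0$ lies in a tile. With probability $(\ell/4)/(16\ell)=1/64$, its local coordinates are $(i,0)$ for some $i\in I$. Given the offset, the circulations at such pixels enter $f$ with independent coefficients of variance $1/16$. Hence
$$
\mathbb E\|Pf\|^2\ge\frac1{1024}\sum_{p\in\Omega_0}\|P\phi_p\|^2=\frac1{1024}\|P\Psi\|_F^2, \tag{4.2}
$$
where $\Psi$ is the matrix with columns $\phi_p$, $p\in\Omega_0$.

The matrix $\Psi^*\Psi$ is the five-point Dirichlet Laplacian on $\Omega_0$. Its eigenvalues are
$$
4\sin^2\frac{\pi i}{2(m+1)}+4\sin^2\frac{\pi j}{2(m+1)}\ge\frac{4(i^2+j^2)}{n^2}\qquad(1\le i,j\le m).
$$
Among any $k$ distinct pairs $(i,j)$, one has $\max\{i,j\}\ge\sqrt k$. The $k$th smallest eigenvalue is therefore at least $4k/n^2$.

The subspace $\{\psi\mid\Psi\psi\perp V\}$ has dimension
$$
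q\ge m^2-\dim V\ge\delta n^2-16\ell n\ge\delta n^2/2.
$$
Let $\psi_1,\dots,\psi_q$ be an orthonormal basis of it. By Ky Fan's principle, $\sum_k\|\Psi\psi_k\|^2$ is at least the sum of the $q$ smallest eigenvalues of $\Psi^*\Psi$. Since $P\Psi\psi_k=\Psi\psi_k$, we get
$$
\|P\Psi\|_F^2\ge\sum_{k=1}^q\frac{4k}{n^2}\ge\frac{\delta^2n^2}2.
$$
Now (4.2) yields $\mathbb E\|Pf\|^2\ge\delta^2n^2/2048\ge R^2$. $\square$

## 5 Lower bounds

Only fine steps can change $Py$, and we now show that they are too short. We begin with the forward-backward case, where the argument is simplest.

### 5.1 Forward-backward methods

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $\delta\in(0,1]$, $N\ge1$, $n\ge512\delta^{-2}\sqrt N$, and $\dim V\le(1-\delta)n^2$.*

*(a) There exist $b$ with $\|b\|_\infty\le6$ and $y^0\in B$ such that, in every monotone sequence over $V$ starting at $y^0$, every iterate $y$ reached with at most $N$ fine steps satisfies*
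$$
\mathcal D(y)\ge c\,\delta^4n^2/N.
$$

*(b) Fix $0<t\le1/10$. For some $b$, not necessarily bounded by $6$, the same estimate holds for every monotone sequence over $V$ that starts at $y^0=0$ with a fine step of step length $t$.*

*Proof.* Let $\ell$ be the least multiple of $4$ with $\ell\ge12\sqrt N/\delta$. Then $\ell\le16\sqrt N/\delta$, so Lemma 4.3 provides a pattern with $\|Pf\|\ge R$.

(a) Take $\hat y:=\nu+f$, $b:=\chi+K^*\hat y$, and $y^0:=\nu$. Then $\|b\|_\infty\le2+4$ and $\mathcal D(y^0)=\frac12\|K^*f\|^2$.

By (3.3) with $w=y$, each fine step satisfies $\|y_+-y\|^2\le\frac14(\mathcal D(y)-\mathcal D(y_+))$. Coarse steps do not increase $\mathcal D$. By the Cauchy–Schwarz inequality and (4.1), the first $N$ fine steps thus have total length at most
$$
\tfrac12\sqrt{N\mathcal D(y^0)}\le\frac{n\sqrt N}{16\ell}\le\frac R4. \tag{5.1}
$$
Consequently $\|y-\hat y\|\ge\|Pf\|-R/4\ge3R/4$. Lemma 4.2 gives $\mathcal D(y)\ge R^2/(400\ell^2)$, which proves (a).

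(b) Write $|y|_\infty:=\max_p|y_p|$. Every entry of $K^*y$ has modulus at most $(2+\sqrt2)|y|_\infty$. Hence
$$
|tKK^*y|_\infty\le\tfrac1{10}\,2\sqrt2\,(2+\sqrt2)|y|_\infty\le\tfrac{29}{30}|y|_\infty.
$$
Let $1_S$ denote the operator that sets the components outside $S$ to zero. Then $y\mapsto\nu+f/30+t1_SKK^*y$ is a contraction of $B$ into itself. Let $\hat y$ be its fixed point, and set $b:=h\chi+K^*\hat y$.

The first iterate is $y^1=\operatorname{proj}_B(thK\chi+tKK^*\hat y)$. On $S$, it equals $\hat y-f/30$. For $p\notin S$ and large $h$, the vector $y_p^1$ has unit length and equals $\nu_p+O(1/h)$. Therefore
$$
\langle h(K\chi)_p,\nu_p-y_p^1\rangle=\tfrac h2|(K\chi)_p|\,|\nu_p-y_p^1|^2=O(1/h).
$$
As $h\to\infty$, we thus have $\hat y-y^1\to f/30$ and $\mathcal D(y^1)\to\frac12\|K^*f/30\|^2$.

We now repeat (a) from $y^1$. In the limit, both the initial distance and the bound (5.1) are divided by $30$. For large $h$, this gives $\|y-\hat y\|\ge R/60$ for the iterates from $y^1$ on, and Lemma 4.2 applies. Finally, $\mathcal D(y^0)\ge\mathcal D(y^1)$. $\square$

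### 5.2 Primal-dual methods

To use stability, we need an initial iterate with a small residual orthogonal to the coarse space. We obtain it by a variant of the perturbation argument of Brøndsted and Rockafellar [5].

**Theorem 5.2.** *There exist $c,C>0$, depending only on $\tau$ and $\sigma$, with the following property. Let $\delta\in(0,1]$, $N\ge1$, $\Gamma\ge1$, and $\eta\ge0$. Suppose that*
$$
n\ge C\Gamma\delta^{-3}(\sqrt N+\eta N)\quad\text{and}\quad\dim V\le(1-\delta)n^2.
$$
*Then there exist $b$ with $\|b\|_\infty\le6$ and $u^0$ with $\|u^0-\hat u\|\le6n$ such that every $(\Gamma,\eta)$-stable primal-dual method over $V$ satisfies*
$$
\mathcal G(u)\ge\frac{c\,\delta^6}{\Gamma^2}\,\frac{n^2}N\quad\text{for all }u\in\operatorname{conv}\{u^k,u_+^k\mid0\le k\le N\}.
$$

*Proof.* Let $C_0:=34560\mu/\tau$, and let $\ell$ be the least multiple of $4$ with $\ell\ge C_0\Gamma\delta^{-2}\sqrt N$. Writing $m:=\max\{N,\ell\}$, we have
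$$
\ell\le2C_0\Gamma\delta^{-2}\sqrt N\quad\text{and}\quad(\delta\ell)^2\ge C_0\Gamma m. \tag{5.2}
$$
For $C$ large enough, the assumption on $n$ ensures that $n\ge32\ell/\delta$ and $\mu\eta\le\tau R/(120m)$. Take the pattern of Lemma 4.3, and set $\hat y:=\nu+f$ and $b:=\chi+K^*\hat y$.

**The initial iterate.** Let $\lambda:=1152/(\delta\ell)^2$, and choose
$$
y^0\in\operatorname*{arg\,min}_{y\in B}\ \mathcal D(y)+\frac\lambda2\|P(y-\nu)\|^2,\qquad x^0:=b-K^*y^0.
$$
Then $\|u^0-\hat u\|^2\le9\|y^0-\hat y\|^2\le36n^2$. Comparing with $y=\nu$ and using (4.1) gives $\|P(y^0-\nu)\|\le R/4$.

The optimality condition for $y^0$ reads
$$
g:=\bigl(0,\lambda P(\nu-y^0)\bigr)\in H(u^0).
$$
This vector is orthogonal to $X\times V$, and $\|g\|\le288R/(\delta\ell)^2$. By (5.2),
$$
\beta:=\mu(\Gamma\|g\|+\eta)\le\frac{\tau R}{60m}.
$$

**The later iterates.** Stability gives $\|r^k\|\le\beta$ and $\|Qr^k\|\le\beta$. Of the corrections, we use only that
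$$
\|P(y^{k+1}-y_+^k)\|\le\beta, \tag{5.3}
$$
which holds because the left-hand side vanishes. Every $u=(x,y)$ among $u^k$ and $u_+^k$, for $k\le N$, then satisfies
$$
\|P(y-y^0)\|\le(2N+1)\beta\le\frac R4\quad\text{and}\quad\|x-b+K^*y\|\le\frac\beta\tau\le\frac R{60\ell}. \tag{5.4}
$$
For the second estimate, note that $x-b+K^*y$ equals $(x^k-x_+^k)/\tau$ at $u^k$, and the first component of $Qr^k$ at $u_+^k$. By convexity, (5.4) extends to the convex hull.

**The gap.** We may assume that $y\in B$. By (5.4), $\|y-\hat y\|\ge\|Pf\|-R/2\ge R/2$. Lemma 4.2 and (2.2) now give
$$
2\mathcal G(u)\ge\frac{R^2}{900\ell^2}-\frac{R^2}{3600\ell^2}=\frac{R^2}{1200\ell^2}.
$$
Inserting $R=\delta n/48$ and (5.2) finishes the proof. $\square$

The bound covers the last iterate and every weighted average. For the PDMCC itself, the line search is a second obstruction, which no coarse space removes.

**Corollary 5.3.** *There exist $c,C>0$, depending only on $\tau,\sigma,\Sigma$, with the following property. For $N\ge1$ and $n\ge CN$, there exist $b$ and $u^0$, with $\|b\|_\infty\le6$ and $\|u^0-\hat u\|\le6n$, such that every run of the PDMCC under Assumption 3.2 satisfies*
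$$
\mathcal G(u)\ge cn^2/N\quad\text{for all }u\in\operatorname{conv}\{u^k,u_+^k\mid0\le k\le N\}.
$$
*This holds for all transfer operators, coarse problems, and trigger conditions.*

*Proof.* Follow the proof of Theorem 5.2 with $V=\{0\}$, $\delta=1$, and $\Gamma,\eta$ from Lemma 3.3. That lemma supplies both the bound on $r^k$ and (5.3). $\square$

The ergodic estimate of [9, Section 6] is therefore of optimal order, already for denoising.

## 6 Convergence above the threshold

We now show that $n^2$ is the correct threshold in both classes. Section 6.1 treats exact primal-dual corrections, which may leave the dual feasible set. Section 6.2 treats monotone corrections, which may not. Throughout, $s\ge2$ is an integer.

### 6.1 Linear convergence

Partition $\Omega$ into $\lceil n/s\rceil^2$ rectangles with sides at most $s$, and let
$$
V:=\{y\in Y\mid K^*y\text{ is constant on each rectangle}\}.
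$$

**Theorem 6.1.** *We have $\dim V\le(1+s^{-2})n^2$. For all $b$, $u^0$, and $N\ge1$, the $(2\mu,0)$-stable method with exact corrections in $\{0\}\times V$ satisfies*
$$
\mathcal G(u_+^N)\le\tfrac12\bigl(1+\mu^{-4}s^{-2}\bigr)^{1-N}\|u^0-\hat u\|_Q^2.
$$

*Proof.* First, $\dim V\le(n-1)^2+\lceil n/s\rceil^2\le(1+s^{-2})n^2$.

Given $w\in Y$, let $z$ be $K^*w$ minus its mean on each rectangle. The nonzero eigenvalues of the graph Laplacian of a rectangle are at least $4\sin^2(\pi/(2s))\ge4/s^2$. Hence $z=K^*w'$ for some $w'$, supported on edges inside the rectangles, with $\|w'\|\le\frac s2\|z\|$. Since $w-w'\in V$, we obtain
$$
\operatorname{dist}(w,V)\le\tfrac s2\|K^*w\|. \tag{6.1}
$$

Let $a_k:=\|\Pi(u_+^k-\hat u)\|_Q^2$. For $k\ge1$, equations (3.2), (2.4), and (2.3) give
$$
a_{k-1}-a_k=2\langle r^k,u_+^k-\hat u\rangle_Q+\|r^k\|_Q^2\ge2\mathcal G(u_+^k)+\|r^k\|_Q^2. \tag{6.2}
$$
On the other hand, $\|x_+^k-b+K^*y_+^k\|\le\|Qr^k\|\le\mu\|r^k\|_Q$. By (6.1) and (2.2),
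$$
\begin{aligned}
a_k&\le\mu^2\Bigl(\|x_+^k-\hat x\|^2+\tfrac{s^2}4\|K^*(y_+^k-\hat y)\|^2\Bigr)\\
&\le\mu^2\Bigl((2+s^2)\mathcal G(u_+^k)+\tfrac{s^2\mu^2}2\|r^k\|_Q^2\Bigr)
\le\mu^4s^2(a_{k-1}-a_k).
\end{aligned}
$$
Thus $(1+\mu^{-4}s^{-2})a_k\le a_{k-1}$. The claim follows, since $2\mathcal G(u_+^N)\le a_{N-1}$ by (6.2), and $a_0\le\|u^0-\hat u\|_Q^2$ by (2.5). $\square$

### 6.2 Monotone corrections

Call the pixel $(i,j)$ *inner* if neither $i$ nor $j$ is divisible by $s$. We now take
$$
V:=\{y\in Y\mid(K^*y)_p=0\text{ for all inner }p\}.
$$
Then $\dim V\le(n-1)^2+2n^2/s\le(1+2/s)n^2$.

Group the pixels into *blocks* according to $(\lfloor i/s\rfloor,\lfloor j/s\rfloor)$. All edges at an inner pixel are owned by its block. Hence $V$ is the product over the blocks of $\ker A$, where $A$ maps the dual variables of a block to the values of $K^*y$ at its inner pixels.

Each $A$ has norm at most $3$, entries in $\{0,\pm1\}$, and size at most $s^2\times2s^2$. There are finitely many such matrices. Some $\kappa=\kappa(s)\ge1$ therefore bounds the norms of the pseudoinverses of all their column submatrices. We set $\gamma:=3^{-s^2-1}$.

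The next lemma replaces (6.1) by a splitting that respects the constraints.

**Lemma 6.2.** *Let $y,\hat y\in B$ and $w:=\hat y-y$. There exists $z\in Y$ with $w-z\in V$, $y+z\in B$, and $\hat y-z\in B$, such that, for a constant $C=C(s)$,*
$$
\|z\|^2\le Cn^{2(1-\gamma)}\|K^*w\|^{2\gamma}.
$$

*Proof.* We work on one block and write $d:=\|Aw\|$. It suffices to find $z$ such that $Az=Aw$, both $y+z$ and $\hat y-z$ are feasible, and $\|z\|\le21s^2\kappa d^\gamma$. Hölder's inequality over the at most $n^2$ blocks then gives the claim.

If $d=0$, take $z=0$. If $8s\kappa d^\gamma\ge1$, take $z=w$, which has norm at most $2s$.

Otherwise $0<d<1$, and the $s^2+1$ intervals $(d^{3^{-j}},d^{3^{-j-1}}]$, for $0\le j\le s^2$, are disjoint. One of them, say $(\xi^3,\xi]$, contains none of the at most $s^2$ numbers $|w_p|$. Here $d\le\xi^3$ and $\xi\le d^\gamma$.

Split $w=w'+w''$, where $w'$ is the part on the pixels with $|w_p|>\xi$. Then $\|w''\|\le s\xi^3$ and $\|Aw'\|\le d+3s\xi^3\le4s\xi^3$. By the choice of $\kappa$, there is $v$ supported on the same pixels as $w'$, with $Av=Aw'$ and $\|v\|\le4s\kappa\xi^3$. Set
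$$
\theta:=8s\kappa\xi<1\quad\text{and}\quad z:=w''+\theta w'+(1-\theta)v.
$$
Then $Az=Aw$ and $\|z\|\le s\xi^3+2s\theta+4s\kappa\xi^3\le21s^2\kappa d^\gamma$.

It remains to check feasibility. If $|w_p|\le\xi^3$, then $(y+z)_p=\hat y_p$ and $(\hat y-z)_p=y_p$. If $|w_p|>\xi$, both $y_p+\theta w_p$ and $\hat y_p-\theta w_p$ have squared length at most $1-\theta(1-\theta)\xi^2$. Their lengths are thus at most
$$
1-\tfrac12\theta(1-\theta)\xi^2=1-(1-\theta)4s\kappa\xi^3\le1-(1-\theta)|v_p|.
$$
Adding $\pm(1-\theta)v_p$ keeps them in the unit disc. $\square$

**Theorem 6.3.** *Fix $t\in(0,1/8]$. Let $y^{k+1}$ be the result of a fine step from a minimizer of $\mathcal D$ over $y^k+V$. This defines a monotone sequence over $V$. For a constant $C=C(s,t)$, and all $b$, $y^0\in B$, and $N\ge1$,*
$$
\mathcal D(y^N)\le Cn^2N^{-1-\gamma}.
$$

*Proof.* Let $y$ be the minimizer, and let $g:=K(K^*y-b)$ be the gradient of the dual objective at $y$. Take $w$ and $z$ from Lemma 6.2, with $\hat y$ a dual solution.

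Since $w-z\in V$ and $y+(w-z)\in B$, minimality gives $\langle g,w-z\rangle\ge0$. By convexity, therefore, $\langle g,z\rangle\le\langle g,w\rangle\le-\mathcal D(y)$. For $\theta\in[0,1]$, we apply (3.3) with the comparison point $y+\theta z\in B$. As $\|K\|^2\le1/t$, this yields
$$
\mathcal D(y^{k+1})\le(1-\theta)\mathcal D(y)+t^{-1}\theta^2\|z\|^2.
$$

Let $a_k:=\mathcal D(y^k)/n^2$. Since $\frac12\|K^*w\|^2\le\mathcal D(y)\le\mathcal D(y^k)$, Lemma 6.2 gives, for some $C_1=C_1(s,t)\ge1/t$,
$$
a_{k+1}\le(1-\theta)a_k+C_1\theta^2a_k^\gamma.
$$
For $k\ge1$, inequality (3.3) with the comparison point $\hat y$ shows that $a_k\le2/t$. We may thus take $\theta=a_k^{1-\gamma}/(2C_1)\le1$, and obtain
$$
a_{k+1}\le a_k\bigl(1-a_k^{1-\gamma}/(4C_1)\bigr).
$$

Assume that $a_N>0$, as otherwise there is nothing to prove. By Bernoulli's inequality, $a_{k+1}^{\gamma-1}\ge a_k^{\gamma-1}+(1-\gamma)/(4C_1)$ for $1\le k<N$. Also $a_1^{\gamma-1}\ge1/(2C_1)$. Hence $a_N^{\gamma-1}\ge N(1-\gamma)/(4C_1)$. The claim follows from $1/(1-\gamma)\ge1+\gamma$. $\square$

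**Remark 6.4 (Coherence).** The coarse problem in Theorem 6.3 is the restriction of the fine dual problem to $y^k+V$. Restrictions of fine subgradients are subgradients of this problem, so it satisfies the nonsmooth coherence condition of [8]. The threshold is thus sharp also among coherent forward-backward methods.

### 6.3 Conclusions

The $O(1/N)$ estimate for the PDMCC is optimal for total variation denoising. Replacing its line search by any stable rule, even by exact coarse correction, does not improve the order while the dual coarse space is fixed and has at most $(1-\delta)n^2$ unknowns. The spaces of Section 6 show that this threshold is exact. They do not give cheap algorithms, since their coarse problems are about as large as the primal fine problem.

Our hard images vary on the pixel scale, and the constants in the lower bounds are small. The results are therefore compatible with the speedups measured in [9]. They show that a proof of a better rate with a small coarse space must restrict the data or the initial iterate, adapt the coarse space to the image, change the fine step, or give up stability and monotonicity.
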